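\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{gap}}

\title{Recalibrating conformal predictors without target labels\\ when the spurious feature is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conformal predictor can lose its coverage when a spurious correlation changes at test time. Yilmaz and Heckel showed that unlabeled examples suffice to repair it in a two-dimensional model. In applications, however, the spurious feature is a complicated function of the input that nobody has identified or annotated. We study shifts driven by an arbitrary unknown attribute with $K$ values. We give a necessary and sufficient condition on the source distribution for recalibration to be possible, and a single method that succeeds whenever it holds. The method fits $K$ hyperplanes to the outputs of a label classifier and a domain discriminator. If these have error $\varepsilon$, the coverage gap on regular sources is of order $(K^2\varepsilon)^{2/3}$ up to sampling error, and no method does better. If the attribute lies in a known class of $N$ functions, a second method is valid in finite samples for every source and classifier. For regular calibrated classifiers and large classes it attains the minimax gap $(K^4\log N/n)^{1/3}$. Without a bound on $K$, the target remains identifiable but no method is consistent.
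\end{abstract}

\section{Introduction}

Take a classifier that outputs probability estimates for $L$ classes. A conformal predictor scores every label using these estimates and returns the labels whose score is at most a threshold $\tau$. The threshold is chosen on labeled data from a source distribution $P$, so that the set contains the true label with probability $1-\alpha$. A different target distribution $Q$ needs a different threshold.

Yilmaz and Heckel \cite{YH22} asked whether this threshold can be found from unlabeled target examples. They proposed quantile thresholded confidence (QTC), and proved that one variant of it is consistent in a model of spurious correlations from \cite{NAN21}. The model has a uniformly distributed feature that determines the label, a binary spurious feature, and a linear classifier.

This leaves open whether unlabeled examples suffice for spurious correlations in general. The feature whose relation to the label changes might be the background of a photograph or the scanner that produced it. We do not know which feature it is, and no example in either domain is annotated with it. When labels are noisy, the shift also changes the conditional distribution of the label, which unlabeled examples do not show directly. We prove that recalibration is nevertheless possible, and we determine its cost.

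\paragraph{Organization and contributions.}
Section~\ref{sec:problem} defines shifts driven by an arbitrary measurable attribute with $K$ values, and shows that confidence-based methods and covariate reweighting fail on them. Section~\ref{sec:methods} gives two methods, and Section~\ref{sec:theory} states our results.
\begin{itemize}
\item We characterize the sources that allow recalibration, and show that one method is consistent on all of them (Theorem~\ref{thm:iff}). With two classes, the condition is that the class posterior has no atom strictly between $0$ and $1$.
\item We bound the coverage gap in finite samples, first for an arbitrary attribute (Theorem~\ref{thm:hr}) and then, with guaranteed coverage, for an attribute in a known class (Theorem~\ref{thm:cr}).
\item We prove a lower bound that matches both rates, including their dependence on $K$ (Theorem~\ref{thm:lower}), and show that a bound on $K$ cannot be dropped (Theorem~\ref{thm:unknown}).
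\end{itemize}

\paragraph{Related work.}
QTC builds on the accuracy estimator of \cite{Gar22}. Later label-free methods include \cite{KZYT24,SVG26}. Weighted conformal prediction handles covariate shift \cite{TBCR19} and label shift \cite{PR21}, and its coverage error is controlled by the $L^1$ error of the weights \cite{LC21}. Choi \cite{Cho26} applies it to exponential tilts in given features. For subpopulation shift, the guarantees of \cite{WYBK25} use group labels on the calibration set, and the case without group labels is treated empirically. Group-conditional methods such as \cite{BWW25} need no target data, but they need a specified family of groups and they change the set function. We keep the set function and estimate its threshold, as in \cite{YH22}.

With a known attribute, our model is label shift \cite{LWS18} within each group. This case is studied in \cite{CMTL25,AA26}. Latent groups have been handled with observed proxies \cite{Ala23}, or by clustering the outputs of a discriminator between many domains \cite{RMGL22}.

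The closest work is on sparse joint shift. Chen, Zaharia and Zou \cite{CZZ22} let the weights depend on the label and on a few unknown coordinates, and give an estimation guarantee for discrete features. Tasche \cite{Tas23} allows general $\sigma$-algebras, and shows that two candidate shifts with the same input distribution agree under a rank condition on the pair. The identifiability part of Theorem~\ref{thm:iff} uses the same linear independence idea for all finite partitions at once. To our knowledge, consistent estimation over all measurable attributes, the optimal rates, and the impossibility result for unknown $K$ are new.

\section{Background on conformal prediction}

Inputs are $x\in\R^d$ and labels are $y\in\{1,\dots,L\}$. In binary examples we use the labels $0$ and $1$. A fixed classifier outputs a probability vector $\pi(x)$. The prediction set is $\{y:S(x,y,u)\le\tau\}$, where $S$ is a real-valued score and $u$ is an independent uniform variable on $[0,1]$ used for smoothing. Thresholded prediction sets (TPS) \cite{SLW19} use $S=1-\pi_y(x)$. We allow any score for which $S=S(X,Y,u)$ has a continuous distribution under $P$. The miscoverage and the coverage gap of $\tau\in[-\infty,\infty]$ are
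\[
M_Q(\tau)=Q(S>\tau),\qquad \gap_Q(\tau)=|M_Q(\tau)-\alpha|.
\]

We write $P[f]$ for an expectation, $\hat P[f]$ for the corresponding sample average, and $P_X$ for the input distribution. For a real function $f$ and a function $\Delta:\R^d\to\R^L$, let
\[
\|f\|_2=P[f(X)^2]^{1/2},\qquad \|\Delta\|_1=P\bigl[|\Delta_Y(X)|\bigr].
\]

\section{Failures under hidden attribute shifts and problem statement}
\label{sec:problem}

Fix $B\ge2$. Let $\cQ_K$ be the set of distributions $Q$ with
\begin{equation}\label{eq:model}
\frac{dQ}{dP}(x,y)=w_y(x),\qquad w(x)=W_{a(x)},
\end{equation}
for some vectors $W_1,\dots,W_K\in[0,B]^L$ and some measurable \emph{attribute} $a:\R^d\to\{1,\dots,K\}$. In words, the joint distribution of attribute and label changes, while the distribution of the input given both stays fixed.

Label shift is the case $K=1$. The model in \cite{YH22} has $K=2$, with the spurious coordinate as the attribute. The input $x$ may be any representation that determines both the attribute and the score.

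\paragraph{An example.}
Let $X=(U,\xi)$ be uniform on $[0,\frac12]\times[0,1]$, and let $\pi_1(X)=P(Y=1\mid X)=U$. Define two targets in $\cQ_2$ by
\[
Q:\ w_y=\tfrac34+y,\qquad Q':\ w_y=\tfrac34+\ind{\xi\le U}.
\]
The classifier's output has the same distribution under both. For TPS and $\theta=1-\tau\in[0,\frac12]$, however,
\[
M_Q(\tau)=\tfrac74\theta^2,\qquad M_{Q'}(\tau)=\tfrac34\theta^2+\tfrac23\theta^3 .
\]
The threshold with coverage $0.90$ on $Q'$ has coverage about $0.82$ on $Q$. Any method that sees target examples only through $\pi$, including QTC, therefore fails on one of the two. Covariate reweighting fails too: on $Q$, with the exact input density ratio $\frac34+U$, it converges to the threshold for $Q'$.

\paragraph{Problem statement.}
We observe $n$ independent labeled examples from $P$ and, independently, $n$ inputs from an unknown $Q\in\cQ_K$. We know $K$ and $B$, which need only be upper bounds. The attribute is never observed. We seek $\hat\tau$ with small $\gap_Q(\hat\tau)$.

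\section{Methods}
\label{sec:methods}

Let $\eta_y(x)=P(Y=y\mid X=x)$ be the source posterior, and let $r=dQ_X/dP_X$. Averaging \eqref{eq:model} over the label gives
\begin{equation}\label{eq:planes}
r(x)=\ip{W_{a(x)}}{\eta(x)}.
\end{equation}
However complicated the attribute is, the points $(\eta(x),r(x))$ lie on $K$ hyperplanes, and the coefficients of these hyperplanes are the unknown weights. Both $\eta$ and $r$ can be learned without target labels.

\subsection{Hyperplane recalibration}

Hyperplane recalibration (HR) takes a probability vector $\hat\eta(x)$ estimating $\eta(x)$ and a function $\hat r(x)\in[0,B]$ estimating $r(x)$. Both are trained on separate data. For example, $\hat\eta$ may be $\pi$, and $\hat r$ may be the clipped odds of a discriminator between target and source inputs.

\paragraph{Step 1, fitting the hyperplanes:}
Let $e_W(x)=\min_k|\hat r(x)-\ip{W_k}{\hat\eta(x)}|$. Choose $\hat W$ to minimize $\hat P[e_W^2]$ over all $W=(W_1,\dots,W_K)$ with entries in the grid $\{0,B/n,\dots,B\}$. This is clusterwise linear regression \cite{Spa79}. Let $\hat a(x)$ be the smallest index attaining the minimum in $e_{\hat W}(x)$, and set $\hat w(x)=\hat W_{\hat a(x)}$.

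\paragraph{Step 2, weighted calibration:}
Return
\[
\hat\tau=\inf\bigl\{\tau:\hat P[\hat w_Y\ind{S>\tau}]\le\alpha\bigr\}.
\]
HR fits $KL$ numbers and does not search over attributes.

\subsection{Certified recalibration}

Suppose the attribute belongs to a known class $\cH$ of at most $N$ functions. Only $\log N$ enters the error bounds, so $\cH$ may consist of all networks of a given size and precision. Certified recalibration (CR) uses $\pi$ and needs no discriminator. Like \cite{PDLB22}, it calibrates for the worst weights in a confidence set. For a failure probability $\delta\in(0,1)$, put
\begin{equation}\label{eq:lambda}
\Lambda=3\log N+3KL\log(n+1)+\log(8/\delta),\qquad \lambda=B\sqrt{\Lambda/n}.
\end{equation}
Let $\cW$ be the set of functions $x\mapsto W_{a(x)}$ with $a\in\cH$ and $W_k\in[0,B]^L$. Let $\cG=\{\ip{w'-w''}{\pi}:w',w''\in\cW\}$.

\paragraph{Step 1, a confidence set for the weights:}
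Retain each $w'\in\cW$ that satisfies
\begin{equation}\label{eq:retain}
\hat P[w'_Y\,g]-\hat Q[g]\le\tfrac14\hat P[g^2]+32\lambda^2\qquad\text{for all }g\in\cG .
\end{equation}
Moment conditions with such a quadratic penalty are used in \cite{DLMS20}. For each attribute, the retained $W$ form a convex set, and checking \eqref{eq:retain} takes $N^2$ concave quadratic maximizations.

\paragraph{Step 2, worst-case calibration:}
With $\inf\emptyset=\infty$, return
\[
\hat\tau=\inf\bigl\{\tau:\hat P[w'_Y\ind{S>\tau}]\le\alpha-3\lambda\text{ for all retained }w'\bigr\}.
\]

\section{Theoretical results}
\label{sec:theory}

Two weight vectors with difference $v$ explain an input equally well when $\ip v{\eta(x)}=0$. The following quantity measures how much such inputs matter. For a function $p$ from inputs to probability vectors and $t\ge0$, let
\[
\psi_p(t)=\sup_{v\in[-B,B]^L}P\bigl[\,|v_Y|\,\ind{|\ip v{p(X)}|\le t}\bigr].
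\]
We call $P$ \emph{nondegenerate} if $\psi_\eta(0)=0$. We call $p$ \emph{$\kappa$-regular} if $\psi_p(t)\le\kappa t$ for all $t>0$. Taking $v=(1,\dots,1)$ shows that $\kappa\ge1$. Both conditions involve only the source, and they cover noiseless as well as noisy labels.

\begin{proposition}\label{prop:regular}
\begin{enumerate}
\item[(a)] If $Y$ is a function of $X$, as in the model of \cite{YH22}, then $\eta$ is $1$-regular.
\item[(b)] For two classes, $P$ is nondegenerate if and only if $\eta_1(X)$ has no atom in $(0,1)$. If $\eta_1(X)$ has a density bounded by $\rho$, then $\eta$ is $2\rho$-regular.
\item[(c)] If $\eta(X)$ is distributed as $\operatorname{softmax}(V+\sigma G)$, where $V\in\R^L$ is any random vector and $G$ is an independent standard Gaussian vector, then $\eta$ is $(5+4\sqrt L/\sigma)$-regular.
\end{enumerate}
\end{proposition}

\subsection{When recalibration is possible}

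A method is \emph{consistent} on a set of targets if $\gap_Q(\hat\tau)\to0$ in probability as $n\to\infty$, for every $Q$ in the set.

\begin{theorem}\label{thm:iff}
For every source $P$ and every $K\ge2$, the following are equivalent.
\begin{enumerate}
\item[(i)] $P$ is nondegenerate.
\item[(ii)] Any two targets in $\cQ_K$ with the same input distribution are equal.
\item[(iii)] For every score and every $\alpha\in(0,1)$, some method is consistent on $\cQ_K$.
\end{enumerate}
When these hold, HR with nearest-neighbor estimates $\hat\eta$ and $\hat r$ is consistent on $\cQ_K$, and $\|\hat w-w\|_1\to0$ in probability.
\end{theorem}

The theorem assumes no smoothness, puts no restriction on the attribute, and allows any classifier in the score. It also recovers the whole target distribution, since $|Q[f]-P[\hat w_Yf]|\le\|\hat w-w\|_1$ whenever $|f|\le1$. In particular, the target accuracy of any given classifier can be estimated consistently.

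\subsection{Finite-sample guarantees}

Below, $C_B$ denotes a constant that depends only on $B$. The error of the two functions given to HR is
\[
\varepsilon=\|\hat r-r\|_2+B\,\Bigl\|\sum_y|\hat\eta_y-\eta_y|\Bigr\|_2 .
\]

\begin{theorem}\label{thm:hr}
Let $Q\in\cQ_K$, and let $\lambda$ be given by \eqref{eq:lambda} with $N=1$. With probability at least $1-\delta$, HR satisfies
\[
\|\hat w-w\|_1\le\inf_{t>0}\Bigl\{K^2\psi_\eta(t)+\frac{B(3\varepsilon+6\lambda)^2}{t^2}\Bigr\},
\qquad \gap_Q(\hat\tau)\le\|\hat w-w\|_1+2\lambda .
\]
If $\eta$ is $\kappa$-regular, then on this event
\[
\gap_Q(\hat\tau)\le C_B\bigl(\kappa K^2(\varepsilon+\lambda)\bigr)^{2/3}.
\]
\end{theorem}

The model need only hold approximately. If $dQ/dP$ is within $\nu$ in $L^2(P)$ of a function of the form \eqref{eq:model}, the bound on the gap holds with $\varepsilon+\nu$ in place of $\varepsilon$ and an additional term $\nu$.

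A user does not know $\varepsilon$, so Theorem~\ref{thm:hr} does not certify coverage. CR does. How tight it is depends on the quantity $\gamma\ge0$ defined by
\[
\gamma^2=\sup_{\Delta\in\cW-\cW}P\bigl[\tfrac34\ip\Delta\pi^2-\Delta_Y\ip\Delta\pi\bigr].
\]
This is a low-degree multicalibration error \cite{GKSZ22} of $\pi$ on the source. It is zero if $\pi$ is calibrated conditionally on $(a(X),a'(X))$ for all $a,a'\in\cH$, and in particular if $\pi=\eta$.

\begin{theorem}\label{thm:cr}
Let the source and the classifier be arbitrary, and let $Q\in\cQ_K$ have its attribute in $\cH$. With probability at least $1-\delta$, CR has coverage at least $1-\alpha$ on $Q$. If $\pi$ is $\kappa$-regular, then on the same event
\[
\gap_Q(\hat\tau)\le C_B\bigl(\kappa K^2(\lambda+\gamma)\bigr)^{2/3}.
\]
\end{theorem}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1)$ there is $c_\alpha>0$ with the following property. For all $K\ge2$ and $\kappa\ge4$ there is a binary source on $[0,1]^2$ with $\kappa$-regular posterior such that, for all $N\ge2$ and $\varepsilon>0$, there are targets $Q_0,\dots,Q_{N-1}\in\cQ_K$ satisfying:
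\begin{enumerate}
\item[(a)] Their input density ratios obey $\|r_J-r_0\|_2\le\varepsilon$ for all $J$.
\item[(b)] Consider TPS with $\pi=\eta$, and any method that knows $P$ and the list of targets and sees $n\le\varepsilon^{-2}\log N$ target inputs. For some $J$, with probability at least $1/4$ under $Q_J$,
\[
\gap_{Q_J}(\hat\tau)\ge c_\alpha\min\bigl\{1,(\kappa K^2\varepsilon)^{2/3}\bigr\}.
\]
\end{enumerate}
\end{theorem}

Take $\hat\eta=\eta$, $\hat r=r_0$ and $N$ large. Then no sample size improves on the term $(\kappa K^2\varepsilon)^{2/3}$ in Theorem~\ref{thm:hr}. This is optimality in the structure-agnostic sense of \cite{BKW23}. Under covariate shift, by contrast, knowing $\eta$ already gives a gap of order $n^{-1/2}$, because one can sample labels for the target inputs.

Next take $\varepsilon^2=\log N/n$, and let $\cH$ consist of the $N$ attributes. Fix $\alpha$, $B$ and $\delta<1/4$, and suppose that $\log N\ge KL\log(n+1)$. Theorems~\ref{thm:cr} and~\ref{thm:lower} then show that the minimax gap over $\kappa$-regular classifiers with $\gamma=0$ is of exact order
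\[
\min\Bigl\{1,\Bigl(\frac{\kappa^2K^4\log N}{n}\Bigr)^{1/3}\Bigr\}.
\]
For $L>2$, the lower bound applies after adding labels of probability zero.

The exponents have a geometric explanation. With two classes, two competing explanations are two families of $K$ lines, which can cross $K^2$ times. Inputs whose posterior is within $h$ of a crossing have mass about $\kappa K^2h$. Switching explanations on these inputs changes their weights by a constant, but changes $r$ by only $h$. The switch is undetectable when $\kappa K^2h^3$ is below $\varepsilon^2$, which leaves an ambiguous mass of $(\kappa K^2\varepsilon)^{2/3}$.

By Theorem~\ref{thm:iff}, a nondegenerate source makes the target identifiable within all of $\bigcup_K\cQ_K$. One might therefore hope to choose $K$ from the data. This is impossible.

\begin{theorem}\label{thm:unknown}
Let $X$ be uniform on $[0,\frac12]$ and $\pi_1(x)=\eta_1(x)=x$, so that $\eta$ is $4$-regular. For TPS and any $\alpha\in(0,1)$, no method is consistent on $\bigcup_K\cQ_K$, even if it knows $P$.
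\end{theorem}

\subsection{Later shifts, and recalibration from confidences}

One unlabeled target can protect against all later shifts of the same attribute.

\begin{corollary}\label{cor:later}
Suppose that $|W_{k,y}-W_{k',y}|\ge\mu>0$ for all $y$ and all $k\ne k'$. After running HR, use fresh source data to calibrate a separate conformal threshold for each value of $(\hat a(x),y)$. Then on every target in $\cQ_K$ with attribute $a$, the miscoverage averaged over the fresh data is at most $\alpha+4B\|\hat w-w\|_1/\mu$.
\end{corollary}

Finally, in the model of \cite{YH22} only the probability that the attribute agrees with the label changes. For such shifts no discriminator is needed, even when the attribute is arbitrary and the labels are noisy. The estimate below, like QTC, compares the numbers of low-confidence examples in the two domains.

\begin{proposition}\label{prop:conf}
Let $a$ and $Y$ take values in $\{0,1\}$, and let $w_y(x)$ depend only on whether $y=a(x)$. Suppose that $P(Y=y\mid\pi(X),a(X))=\pi_y(X)$. Suppose also that the confidence $m=\max_y\pi_y(X)$ satisfies $P(m\le\frac12+h)\ge c_0h$ for some $c_0>0$ and all small $h>0$. Put
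\[
\phi_\tau=\frac{1-m}{2m-1}\ind{m>\tau},\qquad
\hat c=\frac{\hat Q(m\le\frac12+n^{-1/3})}{\hat P(m\le\frac12+n^{-1/3})}.
\]
Then for TPS and every $\tau_0>\frac12$,
\[
\sup_{\tau\ge\tau_0}\bigl|2\hat c\,\hat P[m\phi_\tau]-\hat Q[\phi_\tau]-M_Q(\tau)\bigr|=O_p(n^{-1/3}).
\]
\end{proposition}

\section{Conclusion}

On a nondegenerate source, a change in a spurious correlation can be corrected without target labels and without knowing the spurious feature. It is enough to bound the size of the weights and the number of values the feature takes.

The results have limits. The target must have a bounded density with respect to the source, which excludes shifts to new kinds of images such as sketches. The exhaustive search in HR is exponential in $KL$. The bounds for CR need not match when $\log N$ is much smaller than $KL\log n$. We have not evaluated the methods empirically.

\appendix

\section{Two lemmas}

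The first lemma turns an error in the input distribution into an error in the joint distribution. The two attributes in it may be unrelated.

\begin{lemma}\label{lem:stab}
Let $w,w':\R^d\to[0,B]^L$ each take at most $K$ values, and let $\Delta=w'-w$. For every $p$ and every $t>0$,
\[
\|\Delta\|_1\le K^2\psi_p(t)+B\|\ip\Delta p\|_2^2/t^2 .
\]
If $p$ is $\kappa$-regular, then $\|\Delta\|_1\le2B^{1/3}\bigl(\kappa K^2\|\ip\Delta p\|_2\bigr)^{2/3}$.
\end{lemma}

\begin{proof}
The function $\Delta$ takes at most $K^2$ values $v\in[-B,B]^L$. Summing over these values, we have pointwise
\[
|\Delta_Y|\le\sum_v|v_Y|\ind{|\ip vp|\le t}+B\,\ind{|\ip\Delta p|>t}.
\]
Take expectations and apply Markov's inequality. For the second claim, choose $t^3=B\|\ip\Delta p\|_2^2/(\kappa K^2)$, or let $t\downarrow0$ if this is zero.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $\Lambda\ge1$ and $\lambda=B\sqrt{\Lambda/n}$.
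\begin{enumerate}
\item[(a)] Suppose $|V|\le B^2$ and $\mathbb EV^2\le B^2\sigma^2$. With probability at least $1-2e^{-\Lambda}$, the average of $n$ independent copies of $V$ is within $\sigma^2/16+9\lambda^2$ of $\mathbb EV$.
\item[(b)] Fix $w':\R^d\to[0,B]^L$. With probability at least $1-e^{-\Lambda}$,
\[
\sup_\tau\bigl|(\hat P-P)[w'_Y\ind{S>\tau}]\bigr|\le2\lambda .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Bernstein's inequality bounds the deviation by $\sqrt2\sigma\lambda+\lambda^2$, and $\sqrt2\sigma\lambda\le\sigma^2/16+8\lambda^2$.

(b) Write $w'_Y=\int_0^B\ind{w'_Y>z}\,dz$. For each $z$, consider the variable that equals $S$ if $w'_Y>z$ and $-\infty$ otherwise. By the DKW inequality \cite{Mas90}, its empirical distribution function has uniform error above $t$ with probability at most $2e^{-2nt^2}$. Integrating over $t$ and $z$, the supremum in (b) has mean at most $B\sqrt{\pi/(2n)}$. Changing one example changes it by at most $B/n$. By McDiarmid's inequality, it exceeds its mean by more than $B\sqrt{\Lambda/(2n)}$ with probability at most $e^{-\Lambda}$. Finally, $\sqrt{\pi/2}+\sqrt{1/2}<2$.
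\end{proof}

\section{Proofs of Theorems~\ref{thm:iff} and~\ref{thm:hr}}

We prove Theorem~\ref{thm:hr} in two steps, conditionally on $\hat\eta$ and $\hat r$, and then deduce Theorem~\ref{thm:iff}.

For every $W$ on the grid, apply Lemma~\ref{lem:conc}(a) to $V=e_W^2$ with $\sigma=\|e_W\|_2$. This is allowed because $0\le e_W\le B$. Apply Lemma~\ref{lem:conc}(b) to the weight function that HR would build from $W$. There are $(n+1)^{KL}$ grid points, so all these bounds hold together with probability at least $1-\delta$. We work on this event.

\paragraph{Step 1, the weights:}
Let $W^\circ$ be the true $W$ rounded to the grid. By \eqref{eq:planes}, $\|e_{W^\circ}\|_2\le\varepsilon+B/n\le\varepsilon+\lambda$. Since $\hat W$ minimizes the empirical loss,
\[
\tfrac{15}{16}\|e_{\hat W}\|_2^2\le\tfrac{17}{16}(\varepsilon+\lambda)^2+18\lambda^2 .
\]
Hence $\|e_{\hat W}\|_2\le2\varepsilon+6\lambda$. The decomposition
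\[
\ip{\hat w-w}\eta=\ip{\hat w}{\eta-\hat\eta}+\bigl(\ip{\hat w}{\hat\eta}-\hat r\bigr)+(\hat r-r)
\]
gives $\|\ip{\hat w-w}\eta\|_2\le3\varepsilon+6\lambda$. Lemma~\ref{lem:stab} with $p=\eta$ now gives the bound on $\|\hat w-w\|_1$.

\paragraph{Step 2, the threshold:}
The function $\hat M(\tau)=\hat P[\hat w_Y\ind{S>\tau}]$ is uniformly within $\|\hat w-w\|_1+2\lambda$ of $M_Q$. We have $\hat M(\tau)\le\alpha$ for $\tau>\hat\tau$ and $\hat M(\tau)>\alpha$ for $\tau<\hat\tau$. Since $M_Q$ is continuous, the bound on the gap follows. If $\hat\tau=-\infty$, only the first inequality is needed, as $M_Q(\hat\tau)=1$.

For regular $\eta$, use the second part of Lemma~\ref{lem:stab}. The term $2\lambda$ is absorbed because $\lambda\le\lambda^{2/3}$ when $\lambda\le1$, and the claim is trivial when $\lambda>1$. This proves Theorem~\ref{thm:hr}.

If $dQ/dP$ is only within $\nu$ of $w_Y$, then $\|r-\ip w\eta\|_2\le\nu$ by Jensen's inequality. Step 1 then holds with $\varepsilon+\nu$, and the uniform error in Step 2 grows by at most $\nu$. This proves the remark after the theorem.

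\begin{proof}[Proof of Theorem~\ref{thm:iff}]
\emph{(i) implies (iii).} We first show that $\psi_\eta(t)\to0$ as $t\downarrow0$. Take $t_j\downarrow0$ and vectors $v^j$ that attain $\psi_\eta(t_j)$ up to $1/j$. Along a subsequence, $v^j\to v$. Along it, pointwise,
\[
\limsup_j|v^j_Y|\ind{|\ip{v^j}\eta|\le t_j}\le|v_Y|\ind{\ip v\eta=0}.
\]
The reverse Fatou lemma and the monotonicity of $\psi_\eta$ give the claim.

Stone's theorem \cite{Sto77} states that $k$-nearest-neighbor regression on $\R^d$, with $k\to\infty$, $k/n\to0$ and ties averaged, is consistent in mean square for every distribution with bounded response. Reserve half of each sample for this purpose. Regressing the label indicators on the source inputs gives $\hat\eta$.

To obtain $\hat r$, toss fair coins to decide whether each successive training input comes from the source or the target. The regression function of the target indicator is $r/(1+r)$. Clip its estimate to $[0,B/(B+1)]$ and apply $z\mapsto z/(1-z)$, which is Lipschitz there. The training distribution $(P_X+Q_X)/2$ is at least $P_X/2$, so $\varepsilon\to0$ in probability. Apply Theorem~\ref{thm:hr} to the other half of the source sample. Let $n\to\infty$, and then let $t$ and $\delta$ tend to zero. This proves (iii) and the last claim of the theorem.

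\emph{(iii) implies (ii).} Suppose $Q_X=Q'_X$ but $Q(E)\ne Q'(E)$ for some set $E$. For the score $S=\ind{(x,y)\in E}+u$ and $\tau\in[0,2]$,
\[
M_Q(\tau)-M_{Q'}(\tau)=\bigl(Q(E)-Q'(E)\bigr)\min\{\tau,2-\tau\}.
\]
At $\tau=0$ and $\tau=2$ the miscoverages are $1$ and $0$. So $\gap_Q+\gap_{Q'}$ is continuous and positive on $[0,2]$, and it is constant on each side of this interval. It is therefore bounded away from zero. The data have the same distribution under both targets, so no method is consistent on both.

\emph{(ii) implies (i).} If $\psi_\eta(0)>0$, choose $v\in[-B,B]^L$ with $P[|v_Y|\ind{\ip v\eta=0}]>0$. The weights
\[
w_y=1+B^{-1}v_y\ind{\ip v\eta=0}
\]
lie in $[0,2]$, form at most two distinct vectors, and give $r=1$. They define a target in $\cQ_2$ that differs from $P$ and has the same input distribution as $P\in\cQ_1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cr}}

\paragraph{Step 1, uniform concentration:}
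We claim that with probability at least $1-\delta$, for all $w'\in\cW$ and $g\in\cG$,
\begin{gather}
|(\hat P-P)[w'_Yg]|,\ \ |(\hat Q-Q)[g]|,\ \ |(\hat P-P)[g^2]|\ \le\ \|g\|_2^2/16+14\lambda^2,\label{eq:dev1}\\
\sup_\tau|(\hat P-P)[w'_Y\ind{S>\tau}]|\le3\lambda.\label{eq:dev2}
\end{gather}
At most $D=N(n+1)^{KL}$ members of $\cW$ have all entries in $\{0,B/n,\dots,B\}$. Since $|g|\le B$ and $Q[g^2]\le B\|g\|_2^2$, Lemma~\ref{lem:conc} applies with $\sigma=\|g\|_2$. It gives \eqref{eq:dev1} and \eqref{eq:dev2} for all functions built from these members, with $9\lambda^2$ and $2\lambda$ in place of $14\lambda^2$ and $3\lambda$. The total failure probability is at most $7D^3e^{-\Lambda}<\delta$.

For general functions, round all entries up to the grid. This changes $w'_Y$ and $g$ by at most $B/n$, and changes $w'_Yg$ and $g^2$ by at most $2B^2/n\le2\lambda^2$. Each left side of \eqref{eq:dev1} thus changes by at most $4\lambda^2$, and the right side by at most $\lambda^2/8$. The rounding error of $w'_Y$ lies in $[0,B/n]$, so the left side of \eqref{eq:dev2} changes by at most $B/n\le\lambda$. This proves the claim.

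\paragraph{Step 2, coverage:}
The true weights satisfy $P[w_Yg]=Q[g]$. By \eqref{eq:dev1},
\[
\hat P[w_Yg]-\hat Q[g]\le\tfrac18\|g\|_2^2+28\lambda^2\le\tfrac14\hat P[g^2]+32\lambda^2 ,
\]
so $w$ is retained. By \eqref{eq:dev2}, $M_Q(\tau)\le\alpha$ for every $\tau>\hat\tau$. Continuity, together with $M_Q(\infty)=0$, gives $M_Q(\hat\tau)\le\alpha$.

\paragraph{Step 3, tightness:}
Let $w'$ be retained, and put $\Delta=w'-w$ and $g=\ip\Delta\pi\in\cG$. By the definition of $\gamma$, \eqref{eq:retain} and \eqref{eq:dev1},
\[
\tfrac34\|g\|_2^2-\gamma^2\le P[\Delta_Yg]=P[w'_Yg]-Q[g]
\le\tfrac14\hat P[g^2]+\tfrac18\|g\|_2^2+60\lambda^2\le\tfrac12\|g\|_2^2+64\lambda^2 .
\]
Thus $\|g\|_2\le16\lambda+2\gamma$. Lemma~\ref{lem:stab} with $p=\pi$ gives
\[
\|w'-w\|_1\le E:=2B^{1/3}\bigl(\kappa K^2(16\lambda+2\gamma)\bigr)^{2/3}.
\]
For each $\tau<\hat\tau$, some retained $w'$ has $\hat P[w'_Y\ind{S>\tau}]>\alpha-3\lambda$. By \eqref{eq:dev2}, $M_Q(\tau)\ge\alpha-6\lambda-E$. Step 2 shows that $\hat\tau>-\infty$, so we may let $\tau\uparrow\hat\tau$. This gives $\gap_Q(\hat\tau)\le6\lambda+E$, and $6\lambda$ is absorbed as before. \qed

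\section{Proof of Theorem~\ref{thm:lower}}

Put
\[
b=\frac{\min\{\alpha,1-\alpha\}}{20},\quad \rho=\frac\kappa4,\quad k=\lfloor K/2\rfloor,\quad
\ell=\frac b{\rho k^2},\quad h=\min\Bigl\{\ell,\Bigl(\frac{\varepsilon^2}{\rho k^2}\Bigr)^{1/3}\Bigr\}.
\]

\paragraph{Step 1, the source:}
Let $X=(U,\xi)$ have independent coordinates. The variable $U$ is uniform on $[0,1]$ with probability $1-b$, and uniform on $[b,b+b/\rho]$ with probability $b$. Its density is at most $2\rho$ everywhere, and at least $\rho$ on the second interval. The variable $\xi$ is uniform on $[0,1]$. Disjoint infinite sets of its binary digits give independent uniform variables $\xi_1,\xi_2,\dots$. Let $\eta_1(X)=U$, which is $\kappa$-regular by Proposition~\ref{prop:regular}(b). The TPS score is $U$ if $Y=0$ and $1-U$ if $Y=1$.

\paragraph{Step 2, the targets:}
For $0\le i,j<k$, let $u_{ij}=b+(i+jk)\ell$ and $I_{ij}=[u_{ij},u_{ij}+h)$. These intervals are disjoint. Their union $I$ lies in $[b,b+b/\rho)\subseteq[b,2b)$, and
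\[
\rho k^2h\le P(U\in I)\le2\rho k^2h .
\]
Define unnormalized weights to be $1$ when $U\notin I$. When $U\in I_{ij}$, set
\[
\tilde w^0_y=1+y-b-jk\ell,\qquad
\tilde w^J_y=1+i\ell+h\,\ind{h\xi_J<U-u_{ij}}\quad(1\le J<N).
\]
The vector $\tilde w^0$ takes at most $k+1\le K$ values. Each $\tilde w^J$ takes at most $2k\le K$ values, since the value $1$ already occurs for $i=0$. All entries lie in $[0,2]$.

Let $R_J=\ip{\tilde w^J}\eta$. On $I_{ij}$ we have $R_0=1+i\ell+(U-u_{ij})$. Thus $R_0\ge1$ is a function of $U$, and $R_J$ has conditional mean $R_0$ given $U$. All the weights therefore have the same normalizer $Z=P[R_0]\in[1,2]$. Let $Q_J\in\cQ_K$ have weights $\tilde w^J/Z$, so that $r_J=R_J/Z$. The conditional variance of $R_J$ is at most $h^2/4$ on $I$ and zero elsewhere. Hence
\begin{equation}\label{eq:close}
\|r_J-r_0\|_2^2\ \text{ and }\ P\Bigl[\frac{(r_J-r_0)^2}{r_0}\Bigr]\ \text{ are at most }\ P[(R_J-R_0)^2]\le\rho k^2h^3\le\varepsilon^2 .
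\end{equation}
This proves (a).

\paragraph{Step 3, no threshold suits both $Q_0$ and $Q_J$:}
For every $J\ge1$, the pair $(U,Y)$ has density $R_0/Z$ under $Q_J$, relative to its source distribution. Under $Q_0$ its density is $(R_0+(Y-U)\ind{U\in I})/Z$. If $\tau\in[2b,1-2b]$ and $U\in I$, then $S>\tau$ exactly when $Y=1$. For such $\tau$,
\[
M_{Q_0}(\tau)-M_{Q_J}(\tau)=\frac{P[U(1-U)\ind{U\in I}]}Z\ge\Gamma:=\frac{b\rho k^2h}4 .
\]
The events $S\le2b$ and $S\ge1-2b$ each require $U\notin(2b,1-2b)$. This has probability at most $5b$ under $P$, and so at most $10b$ under every target. For $\tau\notin[2b,1-2b]$, every gap is therefore at least $10b\ge\Gamma$. Consequently,
\begin{equation}\label{eq:sep}
\gap_{Q_0}(\tau)+\gap_{Q_J}(\tau)\ge\Gamma\qquad\text{for all }\tau\text{ and all }J\ge1 .
\end{equation}

\paragraph{Step 4, the samples are close:}
Let $T_J=\prod_{i=1}^n r_J(X_i)/r_0(X_i)$ be the likelihood ratio of $n$ inputs from $Q_J$ against $Q_0$. Under $Q_0$, the $\xi_J$ remain independent, uniform and independent of $U$. Conditioning on the values of $U$ gives $\mathbb E_0[T_JT_{J'}]=1$ for $J\ne J'$. By \eqref{eq:close}, $\mathbb E_0[T_J^2]\le(1+\varepsilon^2)^n\le N$. The average $\bar T$ of $T_1,\dots,T_{N-1}$ thus has $\mathbb E_0[(\bar T-1)^2]\le1$. So the distribution of the sample under $Q_0$ is within $1/2$ in total variation of its distribution under a uniformly chosen $Q_J$, $J\ge1$.

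Let $A$ be the event $\gap_{Q_0}(\hat\tau)\ge\Gamma/2$. Either $A$ has probability at least $1/4$ under $Q_0$, or its complement has probability at least $1/4$ under some $Q_J$ with $J\ge1$. On the complement, $\gap_{Q_J}(\hat\tau)\ge\Gamma/2$ by \eqref{eq:sep}. Finally,
\[
\Gamma=\tfrac b4\min\bigl\{b,(\rho k^2\varepsilon)^{2/3}\bigr\}\qquad\text{and}\qquad\rho k^2\ge\kappa K^2/36 ,
\]
which proves (b). \qed

\section{Proof of Theorem~\ref{thm:unknown}}

We use a Baire category argument, in the tradition of \cite{LS60}.

\paragraph{Step 1, pairs of indistinguishable targets:}
For measurable $z:[0,\frac12]\to[0,1]$, let $Z_z=P[2+X+z(X)]\in[\frac94,\frac{13}4]$. Let $Q_z$ and $Q'_z$ have the weights
\[
\frac{2+y+z(x)}{Z_z}\qquad\text{and}\qquad r_z(x)=\frac{2+x+z(x)}{Z_z},
\]
respectively. Both are at most $2$, and both targets have input density ratio $r_z$. We have
\[
M_{Q_z}(\tau)-M_{Q'_z}(\tau)=\frac{P[(Y-X)\ind{S>\tau}]}{Z_z}=\frac{P[X(1-X)\ind{X\le\tau<1-X}]}{Z_z}.
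\]
Let $b=\min\{\alpha,1-\alpha\}/20$ and $c=b^2/16$. For $\tau\in[b,1-b]$, the inputs $X<b$ contribute at least $2c$. The events $S\le b$ and $S\ge1-b$ each have probability at most $4b$ under both targets, so for other $\tau$ both gaps are at least $16b$. Thus
\begin{equation}\label{eq:sep2}
\gap_{Q_z}(\tau)+\gap_{Q'_z}(\tau)\ge2c\qquad\text{for all }z\text{ and }\tau .
\end{equation}

\paragraph{Step 2, the risk is weakly continuous:}
Fix a method $\hat\tau_n$, and treat its source sample as auxiliary randomness. Let $f_n(z)=\mathbb E\gap_{Q_z}(\hat\tau_n)$, where the target inputs have density ratio $r_z$. Suppose that $z_j\to z$ weakly in $L^2(P_X)$.

Then $M_{Q_{z_j}}\to M_{Q_z}$ pointwise. The convergence is uniform, because these are survival functions with a continuous limit. The uniformly bounded products $\prod_{i\le n} r_{z_j}(x_i)$ converge weakly in $L^2(P_X^n)$ to $\prod_{i\le n} r_z(x_i)$. Indeed, this holds against product functions, whose span is dense. These two facts give $f_n(z_j)\to f_n(z)$ for each fixed $n$.

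\paragraph{Step 3, the contradiction:}
Suppose the method is consistent on $\bigcup_K\cQ_K$. The indicator functions form a complete metric space in $L^1(P_X)$. For each indicator $z$ we have $Q_z\in\cQ_2$, and so $f_n(z)\to0$. The sets $\{z:f_n(z)\le c\text{ for all }n\ge n_0\}$, for $n_0=1,2,\dots$, thus cover this space, and they are closed by Step 2. By Baire's theorem, there are $n_0$, an indicator $z_0$ and $t>0$ such that $f_n(z)\le c$ for all $n\ge n_0$ and all indicators $z$ with $P[|z-z_0|]<t$.

Choose an integer $k>1/t$ and define
\[
z(x)=\begin{cases}\lceil kx\rceil/k-x&\text{if }z_0(x)=0,\\ 1+\lfloor kx\rfloor/k-x&\text{if }z_0(x)=1.\end{cases}
\]
Then $0\le z\le1$ and $P[|z-z_0|]<t$. Split $[0,\frac12]$ into $j$ equal intervals. On each, let $z_j$ be the indicator of an initial segment, chosen so that $z_j$ and $z$ have the same integral there. Then $z_j\to z$ weakly, and
\[
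P[|z_j-z_0|]=P[z_0(1-z_j)+(1-z_0)z_j]\to P[|z-z_0|]<t .
\]
By Step 2, $f_n(z)\le c$ for all $n\ge n_0$. The data have the same distribution under $Q_z$ and $Q'_z$, so \eqref{eq:sep2} gives $\mathbb E\gap_{Q'_z}(\hat\tau_n)\ge c$ for all $n\ge n_0$. But $x+z(x)$ takes finitely many values, so $Q'_z\in\bigcup_K\cQ_K$. This contradicts consistency. \qed

\section{Remaining proofs}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
By conditioning on $X$, we may replace $|v_Y|$ in $\psi_\eta$ by $\sum_y|v_y|\eta_y$. This sum equals $|\ip v\eta|$ if $\eta$ is a vertex of the simplex, or if $v$ has no two entries of opposite sign. The expectation is then at most $t$. This proves (a), and we may now assume that $v$ has entries of both signs.

(b) The function $\ip v\eta$ is affine in $\eta_1$. Its slope has absolute value $|v_0|+|v_1|$, and its zero lies in $(0,1)$. Every point of $(0,1)$ is such a zero for some $v$, which gives the first claim. Under the density bound, $P(|\ip v\eta|\le t)\le2\rho t/(|v_0|+|v_1|)$. Since $|v_Y|\le|v_0|+|v_1|$ and $\rho\ge1$, the second claim follows.

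(c) Let $T=\{y:v_y>0\}$ and $z=\sigma|T|^{-1}\sum_{y\in T}G_y$. The logits equal $V'+z\mathbf 1_T$ with $V'$ independent of $z$, and $z$ has density at most $\rho=\sqrt{L/(2\pi)}/\sigma$. Condition on $V'$, and put
\[
A(z)=\sum_{y\in T}v_y\eta_y,\qquad D(z)=\sum_{y\notin T}|v_y|\eta_y .
\]
Then $A$ increases, $D$ decreases, and $A/D=e^{z-z_*}$ for some $z_*$. Their common value $c$ at $z_*$ satisfies $\min\{A,D\}\le c\le\max\{A,D\}$. On the event $|A-D|\le t$ we therefore have
\[
A+D\le t+2c\qquad\text{and}\qquad c\,(1-e^{-|z-z_*|})\le t .
\]
If $c\le2t$, the conditional expectation is at most $5t$. Otherwise the event forces $|z-z_*|\le2t/c$, so it has probability at most $4\rho t/c$. The conditional expectation is then at most $t+8\rho t$. Finally, $8\rho\le4\sqrt L/\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:later}]
Let $k(x,y)$ be the smallest index minimizing $|W_{k,y}-\hat w_y(x)|$. It depends only on the cell $(\hat a(x),y)$. If $k(x,y)\ne a(x)$, then $|\hat w_y(x)-w_y(x)|\ge\mu/2$. Hence $P(k(X,Y)\ne a(X))\le2\|\hat w-w\|_1/\mu$.

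A later target has weights $W'_{a(x),y}$. These are within $e=2B\|\hat w-w\|_1/\mu$ in $L^1(P)$ of the function $W'_{k(x,y),y}$, which is constant on cells and has mean at most $1+e$. Conformal calibration within the cells of a fixed partition has source miscoverage at most $\alpha$ conditionally on each cell, on average over the calibration data \cite{VGS05}. The target miscoverage is thus at most $\alpha(1+e)+e\le\alpha+2e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conf}]
The sum $w_0(x)+w_1(x)$ is a constant, say $2c$. Let $\omega(x)$ be the weight of the label that $\pi$ does not predict. By calibration, the density ratio of $(\pi(X),a(X))$ is
\[
\bar r=m(2c-\omega)+(1-m)\omega=2cm-(2m-1)\omega .
\]
For $\tau>\frac12$, TPS misses exactly when $m>\tau$ and the prediction is wrong. Hence
\[
M_Q(\tau)=P[(1-m)\,\omega\,\ind{m>\tau}]=P[(2cm-\bar r)\phi_\tau]=2c\,P[m\phi_\tau]-Q[\phi_\tau].
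\]
For $\tau\ge\tau_0$, each of $m\phi_\tau$ and $\phi_\tau$ is a fixed bounded nonnegative function times $\ind{m>\tau}$. By the proof of Lemma~\ref{lem:conc}(b), their sample averages have uniform error $O_p(n^{-1/2})$.

Let $A=\{m\le\frac12+n^{-1/3}\}$. Since $|\bar r-c|=(2m-1)|c-\omega|\le B(m-\frac12)$, we have $|Q(A)/P(A)-c|\le Bn^{-1/3}$. Both $\hat P(A)/P(A)$ and $\hat Q(A)/P(A)$ have variance at most $B/(nP(A))=O(n^{-2/3})$. Thus $\hat c-c=O_p(n^{-1/3})$, which completes the proof.
\end{proof}

\end{document}
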